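\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath, amssymb, algorithm, algorithmic, hyperref}

\newenvironment{myproof}{\par\medskip\noindent\textit{Proof.}\enspace\ignorespaces}{\hfill$\square$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}

\title{Linear average consensus with square-summable transients cannot be exact, resilient and private}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far accuracy, resilience and privacy can be combined in linear average consensus, where agents mix messages with public weights, add noise, and select an output by an arbitrary rule. Ramos, Silvestre, Teixeira and Pequito proposed such a protocol and claimed all three properties. Suppose that the messages converge with square-summable transients, and that the outputs are exact whenever one agent is faulty and sends arbitrary convergent signals. We prove that, in the run without faults, every agent can then recover every initial state. This holds for every network, noise distribution and message size. For inexact protocols of this kind, with states and noises independent across agents, we find the trade-off with its optimal constant. Square-summability is the exact threshold. For every monotone decay rate that is not square-summable, on every $(f+2)$-connected network with private links, we construct a linear protocol that is exact under $f$ non-adaptive convergent faults and statistically private against any single agent. With local broadcast, no decay rate protects an agent from its neighbors. Finally, we give a counterexample to the published privacy guarantee.
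\end{abstract}

\section{Introduction}\label{sec:intro}

Average consensus lets the agents of a network compute the mean of their initial states by talking only to their neighbors. Linear iterations are the standard way to do so. When the states are sensitive and some agents may fail, one would like the iteration to hide the individual states and still deliver the exact mean of the non-faulty ones.

For \textbf{privacy} alone, linear iterations suffice. Agents can add noise that cancels over time~\cite{MH,MM} or across links~\cite{GKC}. Under mild conditions on the network, the average is then exact and a curious agent cannot determine the other states. The stronger requirement of differential privacy is incompatible with exactness even without faults~\cite{NTC}.

For \textbf{resilience} alone, linear iterations also suffice. In a well-connected network, faults can be treated as unknown inputs and identified~\cite{SH,PBB}. The methods of~\cite{SH,DSI} obtain an exact answer by first retrieving the individual initial states, so they offer no privacy. Other methods change the dynamics once a fault is detected~\cite{ZHH,YI}.

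Ramos, Silvestre, Teixeira and Pequito~\cite{RSTP} combine the two goals. They run one linear iteration for each set of at most $f$ excluded agents, mask the states with noise that cancels after a finite window, and let each agent select the iteration that excludes the faulty agents. They conclude that accuracy, resilience and privacy need not be traded against each other. As we show in Section~\ref{sec:examples}, two of these iterations together reveal an initial state. The natural question is whether better weights, better noise or a better selection rule can repair the method.

The limits that we know of do not answer it. Those in~\cite{NTC,FR,AGG} concern differential privacy, whereas~\cite{RSTP} asks only that the states cannot be recovered exactly. The closest quantitative result is due to Vithana et al.~\cite{VCCJ}. They optimize correlated Gaussian noise for differentially private mean estimation, and find an error that grows with the number of dropouts. Their converse covers one round of messages to a server with a linear decoder. Further rounds can reduce the cost of dropouts~\cite{SBR} or remove it~\cite{Bon}, so a one-round bound does not limit a consensus protocol.

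The \textbf{main contribution} of this work is a sharp limit for linear protocols with any number of rounds, any noise distribution and any selection rule, when faulty agents send convergent signals fixed in advance.
\begin{itemize}
\item If the transients are square-summable, exactness under one fault lets every agent recover all initial states in the fault-free run (Corollary~\ref{cor:all}). Thus the retrieval of all states in~\cite{SH} is unavoidable for such protocols.
\item If, in addition, the agents' states and noises are independent, the mean-square error of the sum under $f$ faults is at least $\min\{f,n-1-f\}$ times a curious agent's average uncertainty about another state. We find the best constant (Theorems~\ref{th:lower} and~\ref{th:tight}, Remark~\ref{rem:many}).
\item On $(f+2)$-connected networks with private links, all three properties become compatible as soon as the permitted decay rate is not square-summable (Theorem~\ref{th:slow}). With local broadcast, an agent's neighbors recover its state at every rate (Theorem~\ref{th:broadcast}).
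\end{itemize}

The main new step is that a curious agent can add an imaginary fault to its own records and apply its selection rule to the result. It thereby obtains many subset sums, from which it reconstructs the states in the spirit of Dinur and Nissim~\cite{DN}.

\section{Problem statement}\label{sec:prob}

Let $\G=(\V,\mathcal E)$ be an undirected network of $n\geq4$ agents, and let $\N_i$ be the set of neighbors of agent $i$. We write $\G\setminus S$ for the network without the agents in $S$. Agent $i$ holds $\omega_i=(x_i,\eta_i)$, where $x_i\in\mathbb R$ is its initial state and $\eta_i$ is its noise. The vector $x$ is random with finite second moments. The noise is independent of $x$ and otherwise has an arbitrary joint distribution.

In a \emph{linear protocol}, at iteration $k\geq0$ agent $i$ sends to each $j\in\N_i$ the message
\begin{equation}\label{eq:protocol}
\mu_{ij}^{(k)}=\sum_{l<k}\sum_{w\in\N_i}B_{ijw}^{(k,l)}\mu_{wi}^{(l)}+b_{ij}^{(k)}x_i+\eta_{ij}^{(k)}\in\mathbb R^p .
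\end{equation}
The dimension $p$ is arbitrary. The matrices $B$ and vectors $b$ are deterministic and known to a curious agent. Any internal state that is updated linearly can be unrolled into this form. Only $i$ and $j$ see $\mu_{ij}^{(k)}$. If $\mu_{ij}^{(k)}$ does not depend on $j$, the protocol uses \emph{local broadcast}.

The \emph{view} of agent $u$ consists of $\omega_u$ and all the messages it ever receives. Its output is a real Borel function $\Psi_u$ of the view, for instance the limit of a state selected at each iteration. We adopt the following fault model throughout.

\begin{assumption}\label{ass:fault}
The agents in a faulty set $\F$ replace their messages by a deterministic signal $d=(d_{vj}^{(k)})_{v\in\F,\,j\in\N_v,\,k\geq0}$ that converges as $k\to\infty$.\hfill$\star$
\end{assumption}

This is the convergence condition of~\cite[Assumption~4]{RSTP}, applied to each transmitted coordinate. In the pseudocode of~\cite{RSTP}, a faulty agent also puts the same number in all coordinates. Theorem~\ref{th:broadcast} covers that narrower model.

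Let $Y_u(\F,d)$ be the view of $u\notin\F$ under such a fault, and let $Y_u$ be its view in the fault-free run. The desired output is $\bar x_{-\F}=\frac1{n-|\F|}\sum_{j\notin\F}x_j$. We measure accuracy under $s$ faults by
\[
\err_u(s)=\sup_{\F\not\ni u,\ |\F|=s}\ \sup_d\ \E\big(\Psi_u(Y_u(\F,d))-\bar x_{-\F}\big)^2 .
\]
So $(n-s)^2\err_u(s)$ is the mean-square error of the sum. The protocol is \emph{exact under $s$ faults} if $\err_u(s)=0$ for all $u$. We measure privacy by the uncertainty left to the best estimator,
\[
\sigma_{uv}^2=\E\big(x_v-\E[x_v\mid Y_u]\big)^2,\qquad \sigma_u^2=\frac1{n-1}\sum_{v\neq u}\sigma_{uv}^2 .
\]
Agent $u$ can recover $x_v$ almost surely if and only if $\sigma_{uv}^2=0$. We define $\sigma_{uv}^2(\F,d)$ in the same way from $Y_u(\F,d)$.

The next two assumptions apply only where they are invoked.

\begin{assumption}[Square-summable transients]\label{ass:energy}
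In the fault-free run, almost surely, every sequence $\mu_{ij}^{(k)}$ has a limit $\mu_{ij}^{(\infty)}$, and $\sum_k\|\mu_{ij}^{(k)}-\mu_{ij}^{(\infty)}\|^2<\infty$.\hfill$\star$
\end{assumption}

\begin{assumption}\label{ass:indep}
The data $\omega_1,\ldots,\omega_n$ are independent.\hfill$\star$
\end{assumption}

Assumption~\ref{ass:energy} holds for protocols that stop and for those that converge geometrically, such as~\cite{MH,MM,RSTP}. Omitting Assumption~\ref{ass:indep} allows shared keys and noise supplied by a trusted party.

\begin{remark}
The method of~\cite{RSTP} is a linear protocol with local broadcast, because its selected state is never fed back into the dynamics. Protocols that change their weights after detecting a fault~\cite{ZHH,YI}, or that use secret weights and encryption~\cite{RGW}, are not of the form~\eqref{eq:protocol}. Our lower bounds do not apply to them.\hfill$\blacktriangle$
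\end{remark}

\section{Limits on accuracy, resilience and privacy in linear average consensus}\label{sec:main}

Section~\ref{sub:sim} shows how an agent simulates faults that did not occur. Section~\ref{sub:lower} derives the lower bounds. Sections~\ref{sub:blocks}--\ref{sub:slow} give the matching protocols, and Section~\ref{sub:comm} records a consequence for communication.

\subsection{Simulation of faults}\label{sub:sim}

Fix an agent $u$ and a set $\F\not\ni u$. Let $\mu_\F$ collect the messages that the agents of $\F$ send in the fault-free run. The first lemma is the usual description of faults as inputs to a linear system.

\begin{lemma}\label{lem:super}
There is a linear map $L_\F$, determined by the matrices $B$, such that
\[
Y_u(\F,d)=Y_u(\F,0)+L_\F d\qquad\text{and}\qquad Y_u=Y_u(\F,0)+L_\F\mu_\F .
\]
Moreover, $Y_u(\F,0)$ is a function of $(\omega_j)_{j\notin\F}$.
\end{lemma}

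\begin{myproof}
Let $\F$ send any sequence $d$, convergent or not. By induction on $k$ in~\eqref{eq:protocol}, each message sent by an agent outside $\F$ is a function of $(\omega_j)_{j\notin\F}$ plus a fixed linear function of finitely many entries of $d$. By the same induction, the choice $d=\mu_\F$ reproduces the fault-free run.
\end{myproof}

Agent $u$ may not know $\mu_\F$, so in general it cannot subtract this term. It can, however, add a random signal that drowns it. The difficulty is that this signal must converge. The construction below uses the same mechanism as the classical results of Kakutani and Shepp on translates of product measures~\cite{Kak,She}.

\begin{lemma}\label{lem:drown}
Under Assumption~\ref{ass:energy}, there are random signals $D_1,D_2,\ldots$, independent of $\omega$ and with convergent realizations, such that for almost every fixed $\omega$ the total variation distance between the laws of $D_R+\mu_\F(\omega)$ and $D_R$ tends to $0$ as $R\to\infty$.
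\end{lemma}

\begin{myproof}
Put $\nu^{(k)}=\mu_\F^{(k)}-\mu_\F^{(\infty)}$. Choose integers $1\leq k_1<k_2<\cdots$ with
\[
\mathbb P\Big(\sum_{k\geq k_j}\|\nu^{(k)}\|^2>2^{-j}\Big)\leq2^{-j},
\]
and let $w_k=(1+|\{j:k_j\leq k\}|)^{1/2}$. These weights are deterministic and tend to infinity. By the Borel--Cantelli lemma, almost surely
\[
\sum_kw_k^2\|\nu^{(k)}\|^2=\sum_k\|\nu^{(k)}\|^2+\sum_j\sum_{k\geq k_j}\|\nu^{(k)}\|^2<\infty .
\]

Let $\psi(t)=\cos(\pi t/2)$ on $[-1,1]$ and $\psi(t)=0$ elsewhere. Then $\psi^2$ is a probability density, and $\|\psi(\cdot-c)-\psi\|_2\leq|c|\,\|\psi'\|_2=\pi|c|/2$. Let $\zeta^{(\infty)},\zeta^{(0)},\zeta^{(1)},\ldots$ be vectors of the same dimension as $\mu_\F^{(k)}$, with all entries independent and of density $\psi^2$. Define
\[
D_R^{(k)}=R\big(\zeta^{(\infty)}+\zeta^{(k)}/w_k\big).
\]
Every realization converges, since the entries of $\zeta^{(k)}$ are bounded.

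Adding $\mu_\F$ to $D_R$ amounts to translating $\zeta^{(\infty)}$ by $\mu_\F^{(\infty)}/R$ and each $\zeta^{(k)}$ by $w_k\nu^{(k)}/R$. The total variation distance between two countable products of densities $p_i$ and $q_i$ is at most $(\sum_i\|\sqrt{p_i}-\sqrt{q_i}\|_2^2)^{1/2}$. This is the standard Hellinger bound, applied to all finite marginals. Hence the distance in the statement is at most
\[
\frac{\pi}{2R}\Big(\|\mu_\F^{(\infty)}\|^2+\sum_kw_k^2\|\nu^{(k)}\|^2\Big)^{1/2},
\]
which tends to $0$.
\end{myproof}

It follows that, in the fault-free run, $u$ can estimate $\bar x_{-\F}$ as accurately as the protocol guarantees when $\F$ fails.

\begin{lemma}\label{lem:virtual}
Let Assumption~\ref{ass:energy} hold and let $\err_u(|\F|)<\infty$. There is a random variable $g_\F$ that is almost surely equal both to a function of $Y_u$ and to a function of $(\omega_j)_{j\notin\F}$, and satisfies $\E(g_\F-\bar x_{-\F})^2\leq\err_u(|\F|)$.
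\end{lemma}

\begin{myproof}
Let $[t]_M$ be the point of $[-M,M]$ nearest to $t$, and let $\E_D$ denote expectation over $D_R$ only. Set
\begin{align*}
g_{M,R}&=\E_D\big[\Psi_u(Y_u+L_\F D_R)\big]_M,\\
g'_{M,R}&=\E_D\big[\Psi_u(Y_u(\F,0)+L_\F D_R)\big]_M .
\end{align*}
The first is a function of $Y_u$, and the second is a function of $(\omega_j)_{j\notin\F}$. By Lemma~\ref{lem:super}, the first is obtained from the second by replacing $D_R$ with $D_R+\mu_\F$. By Lemma~\ref{lem:drown}, their difference tends to $0$ almost surely as $R\to\infty$. Being bounded, it also tends to $0$ in $L^2$. Choose $R(M)$ such that $\|g_{M,R(M)}-g'_{M,R(M)}\|_2\leq1/M$.

Each realization of $D_R$ satisfies Assumption~\ref{ass:fault}, and $t\mapsto[t]_M$ is $1$-Lipschitz. Jensen's inequality and Fubini's theorem therefore give
\[
\E\big(g'_{M,R}-[\bar x_{-\F}]_M\big)^2\leq\err_u(|\F|).
\]
So $g'_{M,R(M)}$ is bounded in $L^2$, and a subsequence converges weakly to some $g_\F$. The same subsequence of $g_{M,R(M)}$ has the same weak limit. The functions of $Y_u$ form a closed, hence weakly closed, subspace of $L^2$, and so do the functions of $(\omega_j)_{j\notin\F}$. Thus $g_\F$ belongs to both. The error bound follows because $[\bar x_{-\F}]_M\to\bar x_{-\F}$ in $L^2$ and the norm is weakly lower semicontinuous.
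\end{myproof}

\begin{remark}
The argument does not rely on faults that look like correct behavior. Since $w_k^2\leq k+1$, almost surely no coordinate of $D_R$ has a square-summable transient. So it is enough to require accuracy against such signals, which almost surely do not occur in a fault-free run.\hfill$\blacktriangle$
\end{remark}

\subsection{Lower bounds}\label{sub:lower}

For $1\leq s\leq n-2$, write $m=n-1$ and $h=n-1-s$, and define
\[
\gamma(n,s)=\begin{cases}\dfrac{s\,h\,(m-2)}{(h-1)(m-1)},&\text{if }s<h,\\[3mm] h,&\text{if }s\geq h.\end{cases}
\]
Since $h\leq m-1$, we have $h(m-2)\geq(h-1)(m-1)$. Hence $\gamma(n,s)\geq\min\{s,h\}$.

\begin{theorem}[Trade-off]\label{th:lower}
Consider a linear protocol satisfying Assumption~\ref{ass:energy}, an agent $u$, and $1\leq s\leq n-2$. Then:
\begin{description}
\item[$(i)$] $(n-s)^2\err_u(s)\geq\dfrac{s(n-1-s)}{n-2}\,\sigma_u^2$;
\item[$(ii)$] if Assumption~\ref{ass:indep} also holds, $(n-s)^2\err_u(s)\geq\gamma(n,s)\,\sigma_u^2$.
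\end{description}
\end{theorem}

\begin{myproof}
We may assume that $\beta=(n-s)^2\err_u(s)$ is finite. Label $W=\V\setminus\{u\}$ as $\{1,\ldots,m\}$. For each $H\subset W$ with $|H|=h$, apply Lemma~\ref{lem:virtual} to $\F=W\setminus H$ and put
\[
T_H=(n-s)g_\F-x_u=\one_H^\intercal x_W+\varepsilon_H ,
\]
where $\one_H\in\mathbb R^m$ is the indicator of $H$. Then $T_H$ is a function of $Y_u$, the error $\varepsilon_H$ is a function of $(\omega_j)_{j\in H\cup\{u\}}$, and $\E\varepsilon_H^2\leq\beta$.

Let $\langle\cdot\rangle$ denote the average over all such $H$. The indicator of a uniform $r$-element subset of a $q$-element set has covariance $\frac{r(q-r)}{q(q-1)}$ times the orthogonal projector onto the zero-sum vectors on that set. So $\one_H$ has covariance $\kappa\Pi$, where $\kappa=\frac{sh}{m(m-1)}$ and $\Pi=I-\one\one^\intercal/m$. The vectors
\[
c_H=\frac1\kappa\Big(\one_H-\frac hm\one\Big)+\frac1h\one
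\]
therefore satisfy
\begin{equation}\label{eq:dual}
\langle c_H\one_H^\intercal\rangle=I,\qquad\langle c_Hc_H^\intercal\rangle=\frac1\kappa\Pi+\frac1{h^2}\one\one^\intercal .
\end{equation}
In particular, $u$ can compute $\langle c_HT_H\rangle=x_W+\langle c_H\varepsilon_H\rangle$. If numbers $t_H$ vanish outside a family $\mathcal H$ of sets, then Cauchy--Schwarz, applied in each direction of $\mathbb R^m$, gives
\begin{equation}\label{eq:cs}
\|\langle c_Ht_H\rangle\|^2\leq\lambda_{\max}\big(\langle\mathbb I_{H\in\mathcal H}\,c_Hc_H^\intercal\rangle\big)\,\langle t_H^2\rangle .
\end{equation}

$(i)$ The second matrix in~\eqref{eq:dual} has eigenvalues $1/\kappa$ and $m/h^2$. We have $m/h^2\leq1/\kappa$ because $s\leq(m-1)h$. By~\eqref{eq:cs},
\[
m\sigma_u^2\leq\E\|\langle c_H\varepsilon_H\rangle\|^2\leq\beta/\kappa ,
\]
which is the claim.

$(ii)$ Let $\mathcal A_j$ be the $\sigma$-field generated by $\omega_u,\omega_1,\ldots,\omega_j$, for $0\leq j\leq m$. For $j\geq1$, put $\varepsilon_{H,j}=\E[\varepsilon_H\mid\mathcal A_j]-\E[\varepsilon_H\mid\mathcal A_{j-1}]$. By independence, $\varepsilon_{H,j}=0$ unless $j\in H$. Agent $u$ knows $\E[\varepsilon_H\mid\mathcal A_0]$ and can subtract it from $T_H$. Martingale differences with different indices $j$ are orthogonal, so
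\begin{equation}\label{eq:mart}
m\sigma_u^2\leq\sum_{j=1}^m\E\|\langle c_H\varepsilon_{H,j}\rangle\|^2\leq\sum_{j=1}^m\lambda_{\max}(Q_j)\,\langle\E\varepsilon_{H,j}^2\rangle ,
\end{equation}
where $Q_j=\langle\mathbb I_{j\in H}\,c_Hc_H^\intercal\rangle$.

The event $j\in H$ has probability $h/m$. By the $j$th column of the first identity in~\eqref{eq:dual}, the conditional mean of $c_H$ on this event is $\frac mh\mathbf e_j$, where $\mathbf e_j$ is the $j$th unit vector. On this event, $H\setminus\{j\}$ is a uniform $(h-1)$-element subset of $W\setminus\{j\}$. So the conditional covariance of $c_H$ is $\kappa^{-2}\frac{(h-1)s}{(m-1)(m-2)}\Pi_j$, where $\Pi_j$ projects onto the zero-sum vectors supported on $W\setminus\{j\}$. Therefore
\[
Q_j=\frac mh\,\mathbf e_j\mathbf e_j^\intercal+\frac mh\cdot\frac{(m-1)(h-1)}{s(m-2)}\,\Pi_j .
\]
The two projectors have orthogonal ranges. If $s<h$, then $(m-1)(h-1)\geq s(m-2)$. If $s\geq h$, then $(m-1)(h-1)\leq(m-1)(s-1)\leq s(m-2)$. In both cases $\lambda_{\max}(Q_j)=m/\gamma(n,s)$. Since $\sum_j\E\varepsilon_{H,j}^2\leq\E\varepsilon_H^2\leq\beta$, inequality~\eqref{eq:mart} gives $\sigma_u^2\leq\beta/\gamma(n,s)$.
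\end{myproof}

Part $(i)$ with zero error gives the following impossibility result.

\begin{corollary}[Complete disclosure]\label{cor:all}
Suppose that a linear protocol satisfies Assumption~\ref{ass:energy} and is exact under $s$ faults for some $1\leq s\leq n-2$. Then, in the fault-free run, every agent can almost surely recover every initial state.
\end{corollary}

With local broadcast, a neighbor of $v$ needs neither Assumption~\ref{ass:energy} nor a rich class of faults.

\begin{theorem}[Local broadcast]\label{th:broadcast}
Consider a linear protocol with local broadcast, and let $v\in\N_u$. Let $\epsilon_0$ be the root-mean-square error of $u$ without faults. Let $\epsilon_1$ be its root-mean-square error when $v$ alone is faulty and sends one particular signal $d$, such as $d=0$. Then
\[
\sigma_{uv}\leq n\epsilon_0+(n-1)\epsilon_1 .
\]
\end{theorem}

\begin{myproof}
Agent $u$ receives all of $\mu_{\{v\}}$. By Lemma~\ref{lem:super}, it can compute $Y_u(\{v\},d)=Y_u+L_{\{v\}}(d-\mu_{\{v\}})$. It then estimates $x_v=n\bar x_{-\emptyset}-(n-1)\bar x_{-\{v\}}$ by $n\Psi_u(Y_u)-(n-1)\Psi_u(Y_u(\{v\},d))$. The triangle inequality in $L^2$ gives the bound.
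\end{myproof}

\subsection{Building blocks for the matching protocols}\label{sub:blocks}

Our protocols are designed for a known network. Suppose that it is $(f+1)$-connected and that $|\F|\leq f$. As in~\cite{Dol}, use Menger's theorem to fix $f+1$ internally disjoint paths, called \emph{routes}, from each agent $j$ to each other agent $u$. To \emph{publish} a number, $j$ sends it along all its routes. Each intermediate agent copies it at the next iteration, in a coordinate reserved for this purpose. Copying is of the form~\eqref{eq:protocol}.

Agent $u$ also tests each route from $j$. It sends a fresh standard Gaussian number backwards along the route, and $j$ returns it. If the route contains a faulty agent, the returned value is a fixed entry of $d$, which almost surely differs from the test number. Otherwise the two agree. So, almost surely, $j$ is non-faulty if and only if one of its routes passes the test. Every non-faulty agent thus learns $\F$ and all numbers published by non-faulty agents. The tests affect only the output rule, so the protocol stays linear.

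To prove privacy, we exhibit changes of the states and the noise that leave a view unchanged. We use two elementary facts.

\begin{lemma}\label{lem:tools}
$(i)$ On a connected graph, every zero-sum vector $t$ can be written as $t_j=\sum_w\phi_{jw}$, where $\phi_{jw}=-\phi_{wj}$ is supported on a spanning tree and $|\phi_{jw}|\leq\|t\|_1/2$.

$(ii)$ Let $Z$ be a standard Gaussian vector, and let $Y$ be a function of $Z$ that is unchanged by adding multiples of $\Delta\neq0$ to $Z$. Every estimator of $c^\intercal Z$ from $Y$ has mean-square error at least $(c^\intercal\Delta)^2/\|\Delta\|^2$.
\end{lemma}

\begin{myproof}
$(i)$ For a tree edge $\{j,w\}$, let $\phi_{jw}$ be the sum of $t$ over the side of that edge containing $j$. $(ii)$ The component of $Z$ along $\Delta$ is independent of the orthogonal component, which determines $Y$.
\end{myproof}

\subsection{Design to achieve the optimal trade-off}\label{sub:tight}

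Algorithm~\ref{alg:tight} keeps the idea of~\cite{RSTP} of computing one sum for each excluded set $S$. Each sum is protected by pairwise masks, as in~\cite{GKC}. The new ingredient is the noise $a_{ji}$, which agent $j$ adds on behalf of an excluded agent $i$. Its scaling prevents a curious agent from cancelling it by comparing sets of different sizes.

\begin{algorithm}[!ht]
\caption{\textsc{Optimal\_Trade\_Off}, at agent $j$}\label{alg:tight}
\small
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_j$, fault bound $f$, privacy level $\sigma$, mask size $\xi$
\STATE Draw $n-1$ independent centered Gaussians of variance $(n-3)\sigma^2$, and subtract their mean to obtain $(a_{ji})_{i\neq j}$
\FOR{each $S\subset\V\setminus\{j\}$ with $|S|\leq f$, in parallel}
\STATE Send a fresh centered Gaussian $r_{jw}^S$ of variance $\xi^2$ to each $w\in\N_j\setminus S$, and receive $\tilde r_{wj}^S$ from $w$
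\STATE $y_j^S\gets x_j+\frac1{n-2-|S|}\sum_{i\in S}a_{ji}+\sum_{w\in\N_j\setminus S}(\tilde r_{wj}^S-r_{jw}^S)$
\STATE Send $y_j^S$ along the routes that contain no agent of $S$
\ENDFOR
\STATE Identify $\F$ from the route tests
\RETURN $\frac1{n-|\F|}\sum_{i\notin\F}y_i^\F$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Tightness]\label{th:tight}
Let $1\leq f<(n-1)/2$, let $\G$ be $(f+2)$-connected, and let the initial states be independent Gaussians of variance $\tau^2$. For $\sigma,\xi>0$, Algorithm~\ref{alg:tight} is a linear protocol that stops and satisfies Assumptions~\ref{ass:energy} and~\ref{ass:indep}. With at most $f$ faults, the non-faulty agents almost surely output the same value. Moreover:
\begin{description}
\item[$(i)$] for all $u$, $\err_u(0)=0$ and
\[
(n-s)^2\err_u(s)\leq\frac{n-s}{n-s-2}\,\gamma(n,s)\,\sigma^2\qquad(1\leq s\leq f);
\]
\item[$(ii)$] $\liminf_{\tau,\xi\to\infty}\sigma_{uv}^2(\F,d)\geq\sigma^2$ for all $|\F|\leq f$, all $d$, and all distinct $u,v\notin\F$.
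\end{description}
For any one prescribed agent $u$, a variant achieves $(i)$ and $(ii)$ for that agent without the factor $\frac{n-s}{n-s-2}$. Hence $\gamma(n,s)$ cannot be increased in Theorem~\ref{th:lower} for $s<(n-1)/2$.
\end{theorem}

\begin{myproof}
Linearity, termination and independence follow from the description. Between any two non-faulty agents, some route avoids $\F$. So they all receive the same numbers $y_i^\F$, and the masks cancel in the sum of these numbers. If $|\F|=s$, the error of the sum is
\[
\frac1{h-1}\sum_{j\notin\F}\sum_{i\in\F}a_{ji}.
\]
It vanishes for $s=0$. Otherwise it involves $h+1$ independent inner sums, each of variance $(m-2)\sigma^2sh/m$. Its variance is therefore
\begin{equation}\label{eq:var}
\frac{(h+1)(m-2)sh}{m(h-1)^2}\,\sigma^2=\frac{h+1}{h-1}\cdot\frac{m-1}m\,\gamma(n,s)\,\sigma^2 ,
\end{equation}
which proves $(i)$.

For $(ii)$, let $W=\V\setminus\{u\}$. Apart from test numbers and entries of $d$, the view of $u$ is determined by $\omega_u$, the masks sent to $u$, and the numbers $y_j^S$ with $S\subset W$ and $j\in W\setminus(S\cup\F)$. Change the states on $W$ and the rows $a_j$ by
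\[
\Delta x=\mathbf e_v-\frac{\one_{W\setminus\{v\}}}{m-1},\qquad
\Delta a_j=\mathbf e_v-\frac{\one_{W\setminus\{j\}}}{m-1}\quad(j\in W\setminus\{v\}),
\]
and leave $x_u$, $a_u$ and $a_v$ unchanged. Each $\Delta a_j$ has sum zero, so it lies in the subspace on which $a_j$ is an isotropic Gaussian. Also $\sum_j\|\Delta a_j\|^2=m-2$.

Fix $S\subset W$ with $|S|=s\leq f$, and let $h=m-s$. For $j\in W\setminus S$, put $t_j=\Delta x_j+\frac1{h-1}\sum_{i\in S}\Delta a_{ji}$. Then
\[
\sum_{j\in W\setminus S}t_j=\begin{cases}-\dfrac h{m-1}+\dfrac h{h-1}\Big(1-\dfrac s{m-1}\Big)=0,&\text{if }v\in S,\\[3mm]1-\dfrac{h-1}{m-1}-\dfrac s{m-1}=0,&\text{if }v\notin S.\end{cases}
\]
The network $\G\setminus(S\cup\{u\})$ is connected, so Lemma~\ref{lem:tools}$(i)$ gives a flow $\phi$ on it for $t$. For non-faulty $j$, increase $r_{jw}^S$ by $\phi_{jw}/2$ if $w$ is non-faulty, and by $\phi_{jw}$ if $w$ is faulty. The mask term of $y_j^S$ then changes by $-t_j$, so $y_j^S$ is unchanged. No mask on a link of $u$ has changed.

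Doing this for every $S$ gives a direction along which the view is constant and $\Delta x_v=1$. It does not depend on $\tau$ or $\xi$. By Lemma~\ref{lem:tools}$(ii)$,
\[
\sigma_{uv}^2(\F,d)\geq\Big(\frac{\|\Delta x\|^2}{\tau^2}+\frac1{\sigma^2}+\frac{\|\Delta r\|^2}{\xi^2}\Big)^{-1},
\]
which proves $(ii)$.

For the variant, set $a_u=0$ and $a_{ju}=0$. For $j\in W$, draw and center only the $m-1$ entries indexed by $W\setminus\{j\}$, with the same initial variance. The proof of $(ii)$ for $u$ is unchanged. For $\F\subset W$, the error now involves $h$ inner sums, each of variance $(m-2)\sigma^2s(h-1)/(m-1)$. Its variance is exactly $\gamma(n,s)\sigma^2$.
\end{myproof}

\begin{remark}\label{rem:many}
The constant is also optimal for $s\geq(n-1)/2$. On an $(s+1)$-connected network, let each $j\neq u$ publish $x_j$ plus an independent centered Gaussian of variance $\sigma^2$. Agent $u$ then obtains the sum with mean-square error $h\sigma^2=\gamma(n,s)\sigma^2$, and $\sigma_{uv}^2\to\sigma^2$ as $\tau\to\infty$.\hfill$\blacktriangle$
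\end{remark}

\subsection{Design to achieve all three properties}\label{sub:slow}

We now show that Assumption~\ref{ass:energy} marks the exact boundary. Call $(\alpha_k)$ a \emph{rate} if it is positive, non-increasing and tends to $0$.

In secure aggregation, the masks shared with a failed agent are disclosed after the failure is noticed~\cite{Bon}. A linear protocol cannot take such a decision. In Algorithm~\ref{alg:slow}, each mask is instead published continually on a faint random carrier, and the echo of a working neighbor cancels it. If the neighbor fails, correlation with the carrier recovers the mask. Correlating with a random probe is borrowed from dynamic watermarking~\cite{SK}.

\begin{algorithm}[!ht]
\caption{\textsc{Exact\_Private\_Average}, at agent $j$}\label{alg:slow}
\small
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_j$, fault bound $f$, rate $(\alpha_k)$, mask size $\xi$
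\STATE Send a fresh centered Gaussian $r_{jw}$ of variance $\xi^2$ to each $w\in\N_j$, and receive $\tilde r_{wj}$ from $w$
\STATE Publish $y_j=x_j-\sum_{w\in\N_j}r_{jw}$ and all $q_{jw}=r_{jw}+\tilde r_{wj}$
\FOR{$k=0,1,2,\ldots$}
\STATE Draw $\theta_j^{(k)}=\pm\alpha_{k+n}$ with a fresh uniform sign, and publish it
\STATE Send $r_{jw}\theta_j^{(k)}$ to each $w\in\N_j$, which echoes it at the next iteration
\STATE When the echo $e_{wj}^{(k)}$ arrives, publish $z_{jw}^{(k)}=r_{jw}\theta_j^{(k)}-e_{wj}^{(k)}$
\ENDFOR
\STATE Identify $\F$ from the route tests; the output is~\eqref{eq:output}
\end{algorithmic}
\end{algorithm}

With $A_N=\sum_{k=0}^N\alpha_{k+n}^2$, the output is
\begin{equation}\label{eq:output}
\lim_{N\to\infty}\frac1{n-|\F|}\Bigg(\sum_{j\notin\F}y_j+\sum_{\substack{\{j,w\}\in\mathcal E\\ j,w\notin\F}}q_{jw}+\sum_{\substack{j\notin\F\\ w\in\N_j\cap\F}}\frac1{A_N}\sum_{k=0}^N\theta_j^{(k)}z_{jw}^{(k)}\Bigg),
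\end{equation}
where each edge is counted once in the middle sum.

\begin{theorem}[Exactness with privacy]\label{th:slow}
Let $f\geq1$, let $\G$ be $(f+2)$-connected, and let $(\alpha_k)$ be a rate with $\sum_k\alpha_k^2=\infty$. For every $\xi>0$, Algorithm~\ref{alg:slow} is a linear protocol with the following properties.
\begin{description}
\item[$(i)$] In the fault-free run, all messages are almost surely $O(\alpha_k)$.
\item[$(ii)$] It is exact under $s$ faults for all $0\leq s\leq f$.
\item[$(iii)$] Let $|\F|\leq f$ and $u\notin\F$. If two fixed initial vectors satisfy $x_u=x'_u$ and $\bar x_{-\F}=\bar x'_{-\F}$, then the two laws of $Y_u(\F,d)$ are within total variation distance $\sqrt n\,\|x-x'\|_1/\xi$. For independent non-degenerate Gaussian states, $\sigma_{uv}^2(\F,d)>0$ for all $v\notin\F\cup\{u\}$.
\end{description}
\end{theorem}

\begin{myproof}
The products $r_{jw}\theta_j^{(k)}$ involve only the random draws of agent $j$, so they are part of its noise $\eta_j$. Received values are only copied, added or subtracted. Hence the protocol is of the form~\eqref{eq:protocol}.

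$(i)$ Without faults, every $z_{jw}^{(k)}$ is zero. After finitely many iterations, each nonzero coordinate sent at iteration $k$ is $\theta_j^{(l)}$ or $r_{jw}\theta_j^{(l)}$ with $l\geq k-n$, and $|\theta_j^{(l)}|\leq\alpha_k$.

$(ii)$ Let $j\notin\F$ and $w\in\N_j\cap\F$. The echoes $e_{wj}^{(k)}$ are entries of $d$, so they are deterministic and bounded by some $C$. The variables $\theta_j^{(k)}e_{wj}^{(k)}$ are independent and centered, and
\[
\sum_{k\geq1}\frac{\operatorname{Var}\big(\theta_j^{(k)}e_{wj}^{(k)}\big)}{A_k^2}\leq C^2\sum_{k\geq1}\Big(\frac1{A_{k-1}}-\frac1{A_k}\Big)<\infty .
\]
Since $A_N\to\infty$, Kolmogorov's strong law gives, almost surely,
\[
\frac1{A_N}\sum_{k=0}^N\theta_j^{(k)}z_{jw}^{(k)}=r_{jw}-\frac1{A_N}\sum_{k=0}^N\theta_j^{(k)}e_{wj}^{(k)}\longrightarrow r_{jw}.
\]
On an edge between non-faulty agents, $q_{jw}=r_{jw}+r_{wj}$. So every mask subtracted in $\sum_{j\notin\F}y_j$ is added back exactly once in~\eqref{eq:output}, and the output is $\bar x_{-\F}$.

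$(iii)$ Let $K=\V\setminus(\F\cup\{u\})$. It induces a connected network with at least two agents. The view does not depend on the states of faulty agents, and the restriction $t$ of $x'-x$ to $K$ has sum zero. Take the flow $\phi$ for $t$ from Lemma~\ref{lem:tools}$(i)$. Replace $(x,r)$ by $(x',r+\phi)$, keeping the carriers and test numbers fixed.

Every $y_j$ and $q_{jw}$ with $j\notin\F$ is unchanged. On edges inside $K$, the numbers $z_{jw}^{(k)}$ remain zero. On all other edges the masks have not changed. So the view of $u$ is the same. The distance between the two laws of the view is thus at most that between the laws of $r$ and $r+\phi$, which is at most $\|\phi\|/\xi\leq\sqrt n\,\|t\|_1/\xi$.

For the last claim, take $t=\mathbf e_v-\one_K/|K|$, condition on the carriers, and apply Lemma~\ref{lem:tools}$(ii)$ in the direction $(t,\phi)$.
\end{myproof}

Corollary~\ref{cor:all} and Theorem~\ref{th:slow} together give the threshold.

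\begin{corollary}[Threshold]\label{cor:threshold}
Let $f\geq1$, let $\G$ be $(f+2)$-connected, let the initial states be independent non-degenerate Gaussians, and let $(\alpha_k)$ be a rate. The following are equivalent:
\begin{description}
\item[$(i)$] some linear protocol is exact under up to $f$ faults, has $\sigma_{uv}^2>0$ for all $u\neq v$, and has fault-free messages with $\|\mu_{ij}^{(k)}-\mu_{ij}^{(\infty)}\|=O(\alpha_k)$ almost surely;
\item[$(ii)$] $\sum_k\alpha_k^2=\infty$.
\end{description}
\end{corollary}

For instance, transients of order $k^{-1/2}$ allow all three properties, and transients of order $k^{-1/2-\delta}$ with $\delta>0$ do not.

\subsection{Communication cost}\label{sub:comm}

Theorem~\ref{th:lower} also constrains protocols that do not seek privacy.

\begin{proposition}[Communication]\label{prop:comm}
Let the initial states be independent Gaussians of variance $\tau^2>0$. If a linear protocol sends $p$ numbers per link and iteration and stops after $N$ iterations, then for every $u$ and $1\leq s\leq n-2$,
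\[
(n-s)^2\err_u(s)\geq\frac{s(n-1-s)}{n-2}\Big(1-\frac{Np\,|\N_u|}{n-1}\Big)\tau^2 .
\]
In particular, exactness under one fault requires $Np\,|\N_u|\geq n-1$.
\end{proposition}

\begin{myproof}
Assumption~\ref{ass:energy} holds because the protocol stops. Revealing all the noise to $u$ can only decrease $\sigma_u^2$. Its received messages then amount to at most $Np|\N_u|$ linear measurements of the other $n-1$ states. Hence $(n-1)\sigma_u^2\geq(n-1-Np|\N_u|)\tau^2$, and Theorem~\ref{th:lower}$(i)$ applies.
\end{myproof}

On a network of bounded degree and diameter $O(\log n)$, summing along a tree gives the fault-free average with $Np=O(\log n)$. Exactness under a single fault raises this to $\Omega(n)$ for every linear protocol.

\section{Illustrative Examples}\label{sec:examples}

\subsection{Example I - disclosure in a network of 5 agents}

Take the network from Example~I of~\cite{RSTP}, with edges $\{1,2\}$, $\{1,3\}$, $\{2,4\}$, $\{2,5\}$, $\{3,4\}$ and $\{4,5\}$. Run their algorithm with $f=1$ and their initial values $x=(0.6,\,0.4,\,0.65,\,0.1,\,0.8)$, but let all five agents follow the protocol.

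By~\cite[Lemma~2]{RSTP}, if $S\supset\F$ and $\G\setminus S$ is connected, the entry indexed by $S$ of an agent outside $S$ converges to $\bar x_{-S}$, whatever the noise. This network is $2$-connected, so agent~3 obtains the following limits.
\[
\begin{array}{c|ccccc}
S&\emptyset&\{1\}&\{2\}&\{4\}&\{5\}\\\hline
\bar x_{-S}&0.51&0.4875&0.5375&0.6125&0.4375\\
5\bar x_{-\emptyset}-4\bar x_{-S}&&0.6&0.4&0.1&0.8
\end{array}
\]
The last row lists the states of all the other agents, including agents~2 and~5, which are not neighbors of agent~3. So the privacy guarantee of~\cite[Corollary~1]{RSTP} fails. Its proof treats each subnetwork separately, while a curious agent observes them jointly. By Corollary~\ref{cor:all}, the same disclosure occurs in every linear protocol that has square-summable transients and is exact under one fault.

\subsection{Example II - 10 faults in a network of 101 agents}

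Take a $12$-connected network with $n=101$ and $f=10$. Under Assumptions~\ref{ass:energy} and~\ref{ass:indep}, a linear protocol with $\sigma_u^2\geq\sigma^2$ has worst-case mean-square error at least $10.01\,\sigma^2$ in the sum under ten faults. By~\eqref{eq:var}, Algorithm~\ref{alg:tight} has error below $10.14\,\sigma^2$. It reaches that privacy level as $\tau,\xi\to\infty$, and it is exact when nobody fails. Perturbing every state with independent noise of variance $\sigma^2$ gives error $91\,\sigma^2$.

\section{Conclusions}\label{sec:conclusion}

In a linear protocol with square-summable transients, an agent that can handle any convergent fault can also simulate one. Exact resilience therefore discloses all initial states in the fault-free run. With independent states and noises, approximate resilience obeys a trade-off whose best constant is $\gamma(n,s)$. To obtain all three properties for all agents with public weights and additive noise, a protocol must give up both square-summable transients and local broadcast. On $(f+2)$-connected networks, that is enough.

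Our constructions assume a known network, faults fixed in advance and a single curious agent, and Algorithm~\ref{alg:tight} still computes one sum per excluded set. It remains open whether the optimal trade-off can be attained with messages of size polynomial in both $n$ and $f$, and what the optimal trade-off is on a given broadcast network.

\end{document}
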